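\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{assumption}[lemma]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{example}[lemma]{Example}

\newcommand{\Ho}{H_0^1(\Omega)}
\newcommand{\Hd}{H^{-1}(\Omega)}
\newcommand{\K}{K_\psi^\varphi}
\newcommand{\Asl}{A_\psi^{\mathrm{s}}}
\newcommand{\Asu}{A^\varphi_{\mathrm{s}}}
\newcommand{\Du}{D_{\uparrow}}
\newcommand{\Dd}{D_{\downarrow}}
\newcommand{\Xu}{\Xi_{\uparrow}}
\newcommand{\Xd}{\Xi_{\downarrow}}

\title{On Generalized Derivatives for the Bilateral Obstacle Problem:
A Short Proof Based on the Monotonicity of the Residual}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the solution operator of a bilateral obstacle problem whose source term
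depends monotonically, and possibly nonlinearly, on a control. Rauls and Ulbrich
showed that two Dirichlet problems on quasi-open sets define elements of its
Bouligand generalized differential. We give a short proof of their theorem. It
rests on the fact that the residual, although it has no sign, is a decreasing
function of the source term. As a result, the residual need not be split into
measures, and strictly active sets of different controls need not be compared.
The G\^ateaux derivatives are identified by Fermat's rule, without polyhedricity
or directional derivatives. The proof does not require the obstacles to be
bounded or separated.
\end{abstract}

{\small
\noindent\textbf{Key words---} bilateral obstacle problem, Bouligand generalized
differential, comparison principle

\noindent\textbf{AMS subject classifications---} 47J20, 49J40, 49J52, 49K40\par}

\section{Introduction}

Our subject is the dependence on the control $u$ in the variational inequality
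\begin{equation}\label{BOP}
\text{Find } y\in\K:\quad \langle Ly-f(u),z-y\rangle\ge0\quad\forall\,z\in\K,
\end{equation}
where
\[
\K:=\{z\in\Ho\mid \psi\le z\le\varphi\text{ q.e.\ in }\Omega\}.
\]
The set $\Omega\subseteq\mathbb R^d$ is open and bounded, and
$\psi,\varphi\in H^1(\Omega)$ are obstacles with $\K\neq\emptyset$. The operator
$L\in\mathcal L(\Ho,\Hd)$ is coercive and strictly T-monotone, that is, for some
$\alpha>0$ and all $z\in\Ho$,
\[
\langle Lz,z\rangle\ge\alpha\|z\|^2,
\qquad
\langle Lz,z_+\rangle>0\quad\text{unless } z_+:=\max(z,0)=0 .
\]
The map $f\colon U\to\Hd$ is continuously differentiable on a Banach space $U$.
Problem \eqref{BOP} has exactly one solution $S_f(u)$, which depends Lipschitz
continuously on $f(u)$, see \cite[Ch.~II, Thm.~2.1]{KS}. Hence $S_f$ and the
\emph{residual}
\[
\xi(u):=LS_f(u)-f(u)\in\Hd
\]
are locally Lipschitz continuous on $U$.

Nonsmooth methods for the optimal control of obstacle problems, such as the
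bundle method of \cite{HU}, call for generalized derivatives of the solution
operator. Its directional differentiability goes back to Mignot \cite{Mignot}.
For one obstacle, a Bouligand generalized derivative was found in \cite{RU19},
and entire generalized differentials were described in \cite{RW} for $L=-\Delta$
and $f=\operatorname{id}$. For two obstacles, Rauls and Ulbrich
\cite[Thm.~6.2]{RU20} obtained two generalized derivatives; see also the thesis
\cite{Rauls}. Later work treats Newton differentiability \cite{CW} and limits of
derivatives of penalized problems \cite{AW}. We know of no proof of the bilateral
theorem by a route other than that of \cite{RU20}.

In this paper, we give a simpler proof of that theorem, see
Theorem~\ref{Thm:Main}. The hypotheses on the control are those of \cite{RU20}.
As usual, orders on Banach spaces are compatible with the linear structure, and
$\Hd$ is ordered by testing with nonnegative functions.

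\begin{assumption}\label{Ass}
The space $U$ is separable and partially ordered, and $f$ is increasing. There
are a partially ordered Banach space $V$, whose positive cone $\mathcal P$ has an
interior point, and a continuous, increasing linear embedding
$\iota\colon V\to U$ with dense range.
\end{assumption}

The further hypotheses of \cite{RU20}, that $\psi,\varphi\in L^\infty(\Omega)$
and $\varphi-\psi\ge c>0$, will not be needed.

We proceed as follows. With every $u$ we associate the solution operator $\Xu(u)$
of a Dirichlet problem. It equals $S_f'(u)$ wherever this derivative exists
(Lemma~\ref{Lem:Gateaux}), and it is continuous when $u$ is approached from below
(Lemma~\ref{Lem:Convergence}). Since every $u$ can be approached from below by
points of differentiability (Lemma~\ref{Lem:Points}), $\Xu(u)$ is a generalized
derivative. A reflection gives the second one.

The one-sided approach and the reflection are due to Rauls and Ulbrich. To carry
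them out, they represent $\xi(u)$ as a difference of two Radon measures
\cite[Thm.~3.4]{RU20}. They compute $S_f'(u)$ from Mignot's theorem,
polyhedricity and quasi-coverings \cite[Thm.~3.9]{RU20}. They then prove that the
strictly active sets are monotone by perturbing an obstacle and differentiating
with respect to it \cite[Lem.~4.2, 4.5]{RU20}. None of these steps occurs here.
We obtain $S_f'(u)$ from the fact that a real function has derivative zero at a
minimum. The other two steps are replaced by the implication
\[
f(u_1)\le f(u_2)\quad\Longrightarrow\quad\xi(u_1)\ge\xi(u_2),
\]
which takes one test function in each variational inequality. It shows that a
test function $z$ at $u$ yields the test function $\min(z,S_f(u_n)-\psi)$ at any
smaller control $u_n$. The implication is an estimate of Lewy--Stampacchia type,
cf.\ \cite{Rodrigues}, and has counterparts for reflected backward stochastic
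equations \cite[Sect.~3.2]{Xu}. Our contribution is its use in the present
problem.

Section~\ref{Sec:Tools} lists the textbook facts on which we rely and proves an
approximation lemma. Section~\ref{Sec:Properties} treats monotonicity, the
definition of the strictly active sets and the G\^ateaux derivative. The limit is
taken in Section~\ref{Sec:Convergence}, and Section~\ref{Sec:Main} contains the
main theorem.

\section{Basic Definitions and Tools}\label{Sec:Tools}

We write $\|z\|:=\|\nabla z\|_{L^2(\Omega)}$ and $z_-:=(-z)_+$, and we denote the
cones of nonnegative functions by $\Ho_+$ and $H^1(\Omega)_+$. The operations
$\min$ and $\max$ are continuous on $H^1(\Omega)$ and preserve $\Ho$. Moreover,
$\min(z,g)\in\Ho$ for $z\in\Ho$ and $g\in H^1(\Omega)_+$, see \cite[Ch.~1]{HKM}.
Since $z$ and $|z|$ have the same norm and $\Ho$ is compactly embedded in
$L^2(\Omega)$,
\begin{equation}\label{WeakAbs}
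z_n\rightharpoonup z\ \text{ in }\Ho
\quad\Longrightarrow\quad
|z_n|\rightharpoonup|z|\ \text{ in }\Ho .
\end{equation}

\subsection{Capacity Theory}

The abbreviation q.e.\ means ``outside a set of capacity zero'', and identities
between sets are understood in this sense. Elements of $H^1(\Omega)$ are
identified with quasi-continuous Borel representatives. Their zero sets are then
quasi-closed, and an inequality between them holds a.e.\ in $\Omega$ if and only
if it holds q.e.\ in $\Omega$. For a quasi-open set $D\subseteq\Omega$, the space
$H_0^1(D)$ consists of all $z\in\Ho$ that vanish q.e.\ on $\Omega\setminus D$. We
use the following two facts, see \cite[Sect.~6.4.3]{BS}.
\begin{enumerate}
\item[(C1)] A convergent sequence in $\Ho$ has a subsequence that converges q.e.\
to its limit. Thus the condition $z\ge0$, $z\le0$ or $z=0$ q.e.\ on a given set
defines a closed convex, and hence weakly closed, subset of $\Ho$.
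\item[(C2)] A nonnegative $\mu\in\Hd$ is a Radon measure that vanishes on Borel
sets of capacity zero, and $\langle\mu,z\rangle=\int_\Omega z\,\mathrm d\mu$ for
all $z\in\Ho$.
\end{enumerate}
The next lemma is a form of Mignot's description of the tangent cone for one
obstacle \cite{Mignot}. We include the usual separation argument.

\begin{lemma}\label{Lem:Approx}
Let $g\in H^1(\Omega)_+$, and let $z\in\Ho_+$ vanish q.e.\ on $\{g=0\}$. Then
there are $z_k\in\Ho$ and $c_k>0$ with $0\le z_k\le\min(z,c_kg)$ and $z_k\to z$.
\end{lemma}

\begin{proof}
Consider the convex cone $M:=\{v\in\Ho\mid v\le cg\text{ for some }c>0\}$, and
let $\mu\in\Hd$ be nonpositive on $M$. Since $-\Ho_+\subseteq M$, we have
$\mu\ge0$. Since $0\le\min(z,g)\in M$, (C2) gives $\min(z,g)=0$ $\mu$-a.e. By the
hypothesis on $z$, this implies $z=0$ $\mu$-a.e., so $\langle\mu,z\rangle=0$. The
Hahn--Banach theorem now provides $v_k\in M$ with $v_k\to z$. Take
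$z_k:=\min(z,(v_k)_+)$.
\end{proof}

\subsection{Generalized Derivatives}

\begin{definition}
The \emph{Bouligand generalized differential} $\partial S_f(u)$ consists of all
$\Xi\in\mathcal L(U,\Ho)$ for which there are points $u_n\to u$ of G\^ateaux
differentiability of $S_f$ with $S_f'(u_n)h\rightharpoonup\Xi h$ for all
$h\in U$.
\end{definition}

Points of differentiability are supplied by the following version of Rademacher's
theorem, see \cite[Thm.~6.42]{BL}.

\begin{theorem}\label{Thm:Rademacher}
A locally Lipschitz continuous map from a separable Banach space to a Hilbert
space is G\^ateaux differentiable on a dense set.
\end{theorem}

\section{Properties of the Solution Operator and the Residual}
\label{Sec:Properties}

\subsection{Monotonicity Properties}

A single estimate gives both the classical comparison of the solutions and the
comparison of the residuals.

\begin{lemma}\label{Lem:Monotone}
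If $f(u_1)\le f(u_2)$, then $S_f(u_1)\le S_f(u_2)$ and $\xi(u_1)\ge\xi(u_2)$.
\end{lemma}

\begin{proof}
Put $y_i:=S_f(u_i)$, $\xi_i:=\xi(u_i)$ and $w:=y_2-y_1$, so that
$\xi_1-\xi_2\ge-Lw$. Let $z\in\Ho_+$ and $m:=\min(z,w)$. The functions $y_1+m$
and $y_2-m$ lie pointwise between $y_1$ and $y_2$, and therefore in $\K$. Using
them in \eqref{BOP} for $u_1$ and $u_2$, respectively, we get
$\langle\xi_1-\xi_2,m\rangle\ge0$. As $z=m+(z-w)_+$, it follows that
\begin{equation}\label{Key}
\begin{split}
\langle\xi_1-\xi_2,z\rangle
&\ge\langle-Lw,(z-w)_+\rangle\\
&=\langle L(z-w),(z-w)_+\rangle-\langle Lz,(z-w)_+\rangle .
\end{split}
\end{equation}
For $z=0$, strict T-monotonicity yields $(-w)_+=0$, that is, $y_1\le y_2$. Next,
replace $z$ by $tz$ with $t>0$, drop the nonnegative first term in the last line
of \eqref{Key} and divide by $t$. This gives
\[
\langle\xi_1-\xi_2,z\rangle\ge-\langle Lz,(tz-w)_+\rangle .
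\]
As $t\searrow0$, we have $(tz-w)_+\to(-w)_+=0$ in $\Ho$. Hence $\xi_1\ge\xi_2$.
\end{proof}

\subsection{The Strictly Active Sets}

For $u\in U$, the active sets and the inactive set are
\begin{gather*}
A_\psi(u):=\{S_f(u)=\psi\},\qquad A^\varphi(u):=\{S_f(u)=\varphi\},\\
I(u):=\Omega\setminus(A_\psi(u)\cup A^\varphi(u)),
\end{gather*}
and we put
\[
T(u):=\{z\in\Ho\mid z\ge0\text{ q.e.\ on }A_\psi(u),\
z\le0\text{ q.e.\ on }A^\varphi(u)\}.
\]

\begin{definition}\label{Def:Strict}
Two quasi-closed sets $\Asl(u)\subseteq A_\psi(u)$ and
$\Asu(u)\subseteq A^\varphi(u)$ are \emph{strictly active sets} at $u$ if, for
all $z\in T(u)$,
\begin{equation}\label{Cone}
\langle\xi(u),z\rangle=0
\quad\Longleftrightarrow\quad
z=0\text{ q.e.\ on }\Asl(u)\cup\Asu(u).
\end{equation}
\end{definition}

This description of the critical cone $T(u)\cap\xi(u)^\perp$ is the property by
which the strictly active sets are introduced in \cite[Lem.~3.7]{RU20}. Our
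arguments apply to every pair of sets that has it. The next lemma serves only to
show, independently of \cite{RU20}, that such a pair exists. Describing an ideal
by a zero set is an idea familiar from \cite{Stollmann}.

\begin{lemma}\label{Lem:Exist}
Strictly active sets exist at every $u\in U$.
\end{lemma}

\begin{proof}
We write $y:=S_f(u)$ and omit the argument $u$. Let $N_\psi$ and $N^\varphi$ be
the cones of all $z\in\Ho_+$ that vanish q.e.\ on $A_\psi$ and on $A^\varphi$,
respectively. If $z\in\Ho$ and $0\le z\le c\,(y-\psi)$ with $c>0$, then
$y-z/c\in\K$, so $\langle\xi,z\rangle\le0$. Lemma~\ref{Lem:Approx} and the same
argument for $\varphi-y$ give
\begin{equation}\label{Sign}
\xi\le0\text{ on }N_\psi,\qquad\xi\ge0\text{ on }N^\varphi .
\end{equation}
Take a dense sequence $(w_k)$ in the closed convex cone $C:=N_\psi\cap\xi^\perp$
and set
\[
g:=\sum_{k=1}^\infty\frac{2^{-k}\,w_k}{1+\|w_k\|}\in C,
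\qquad
\Asu:=A^\varphi\cap\{g=0\}.
\]
Each $w_k$, and by (C1) each element of $C$, vanishes q.e.\ on $\{g=0\}$, and so
on $\Asu$. Conversely, let $z\in N_\psi$ vanish q.e.\ on $\Asu$. By \eqref{Sign},
$\min(z,\varphi-y)\in N_\psi\cap N^\varphi\subseteq C$. Thus $z$ also vanishes
q.e.\ on $\{g=0\}\setminus A^\varphi$, and Lemma~\ref{Lem:Approx} gives
$z_k\to z$ with $0\le z_k\le c_kg$. Both $z_k$ and $c_kg-z_k$ lie in $N_\psi$,
whence $0=c_k\langle\xi,g\rangle\le\langle\xi,z_k\rangle\le0$ and $z\in C$.

So $\xi$ annihilates $z\in N_\psi$ if and only if $z=0$ q.e.\ on $\Asu$.
Symmetrically, there is a quasi-closed $\Asl\subseteq A_\psi$ such that $\xi$
annihilates $z\in N^\varphi$ if and only if $z=0$ q.e.\ on $\Asl$. For $z\in T$
we have $z_-\in N_\psi$ and $z_+\in N^\varphi$, and by \eqref{Sign}, $\xi$
annihilates $z$ if and only if it annihilates both parts. Since $z=z_+$ on
$A_\psi$ and $z=-z_-$ on $A^\varphi$, this is \eqref{Cone}.
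\end{proof}

We fix strictly active sets at every $u$ and define the quasi-open sets
\[
\Du(u):=\Omega\setminus(A_\psi(u)\cup\Asu(u)),\qquad
\Dd(u):=\Omega\setminus(A^\varphi(u)\cup\Asl(u)).
\]
For separated obstacles the two active sets are disjoint, and these are the sets
$I(u)\cup(A^\varphi(u)\setminus\Asu(u))$ and $I(u)\cup(A_\psi(u)\setminus\Asl(u))$
of \cite[Thm.~6.2]{RU20}. For $h\in U$ and quasi-open $D$, the Dirichlet problem
\begin{equation}\label{VE}
\text{Find }\eta\in H_0^1(D):\quad
\langle L\eta-f'(u)h,z\rangle=0\quad\forall\,z\in H_0^1(D)
\end{equation}
is uniquely solvable by the Lax--Milgram lemma, with
$\alpha\|\eta\|\le\|f'(u)h\|_{\Hd}$. We denote its solution by $\Xu(u)h$ if
$D=\Du(u)$ and by $\Xd(u)h$ if $D=\Dd(u)$.

\begin{lemma}\label{Lem:Space}
Let $u\in U$.
\begin{enumerate}
\item A function $z\in\Ho$ lies in $H_0^1(\Du(u))$ if and only if
\begin{equation}\label{Space}
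z=0\text{ q.e.\ on }A_\psi(u)\qquad\text{and}\qquad\langle\xi(u),|z|\rangle=0 .
\end{equation}
\item The set $Z(u):=\{z\in H_0^1(\Du(u))\mid0\le z\le S_f(u)-\psi\}$ spans a
dense subspace of $H_0^1(\Du(u))$.
\end{enumerate}
\end{lemma}

\begin{proof}
ad 1.: We have $-|z|\in T(u)$ if and only if $z=0$ q.e.\ on $A_\psi(u)$. Now apply
\eqref{Cone} to $-|z|$.

ad 2.: It suffices to approximate nonnegative $z\in H_0^1(\Du(u))$.
Lemma~\ref{Lem:Approx} with $g=S_f(u)-\psi$ gives $z_k\to z$ with
$z_k/c_k\in Z(u)$.
\end{proof}

By \eqref{Space}, $\Xu(u)$ does not depend on the choice of the strictly active
sets. By symmetry, neither does $\Xd(u)$.

\subsection{The G\^ateaux Derivative}

\begin{lemma}\label{Lem:Gateaux}
If $S_f$ is G\^ateaux differentiable at $u$, then $S_f'(u)=\Xu(u)$.
\end{lemma}

\begin{proof}
Let $h\in U$, $\eta:=S_f'(u)h$ and $y_t:=S_f(u+th)$ for $t\in\mathbb R$. For all
$t$ we have $y_t-y_0\in T(u)$. Dividing by $|t|$ and letting $t\to0$ from either
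side, we get $\pm\eta\in T(u)$ by (C1). Hence $\eta$ vanishes q.e.\ on both active
sets, and $\eta\in H_0^1(\Du(u))$.

Let $z\in Z(u)$. Then $y_0-z\in\K$, so the function
\[
\gamma(t):=\langle\xi(u+th),\,y_0-z-y_t\rangle
\]
is nonnegative by \eqref{BOP}, while $\gamma(0)=0$ by \eqref{Space}. Therefore
\[
0=\gamma'(0)=-\langle L\eta-f'(u)h,z\rangle-\langle\xi(u),\eta\rangle .
\]
The choice $z=0$ shows that the last term is zero. Thus the equation in
\eqref{VE} holds for all $z\in Z(u)$, and by Lemma~\ref{Lem:Space} for all
$z\in H_0^1(\Du(u))$.
\end{proof}

\section{One-Sided Convergence}\label{Sec:Convergence}

The residual comparison enters in the second step of the following proof. The
first step follows the proof of \cite[Lem.~5.3]{RU20}, and the third is the
standard energy argument, as in \cite{Mosco}.

\begin{lemma}\label{Lem:Convergence}
Let $u_n\to u$ in $U$ with $f(u_n)\le f(u)$ for all $n$. Then
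$\Xu(u_n)h\to\Xu(u)h$ in $\Ho$ for every $h\in U$.
\end{lemma}

\begin{proof}
Let $y_n,\xi_n$ and $y,\xi$ be the solutions and residuals at $u_n$ and $u$. Then
$y_n\to y$ and $\xi_n\to\xi$, and Lemma~\ref{Lem:Monotone} gives $y_n\le y$ and
$\xi_n\ge\xi$. The sequence $\eta_n:=\Xu(u_n)h$ is bounded. It therefore suffices
to show that each weakly convergent subsequence, again denoted by
$\eta_n\rightharpoonup\eta$, converges strongly to $\Xu(u)h$.

\emph{Step 1: $\eta\in H_0^1(\Du(u))$.}
From $\psi\le y_n\le y$ we get $A_\psi(u)\subseteq A_\psi(u_n)$. So all $\eta_n$,
and by (C1) also $\eta$, vanish q.e.\ on $A_\psi(u)$. By \eqref{WeakAbs} and by
\eqref{Space} at $u_n$,
\[
\langle\xi,|\eta|\rangle=\lim_{n\to\infty}\langle\xi_n,|\eta_n|\rangle=0 .
\]
Thus $\eta$ satisfies \eqref{Space} at $u$.

\emph{Step 2: $\eta=\Xu(u)h$.}
Let $z\in Z(u)$ and put
\[
z_n:=\min(z,\,y_n-\psi),\qquad\text{so that}\qquad z_n\to\min(z,\,y-\psi)=z .
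\]
Since $0\le z_n\le z$, we have $z_n\in H_0^1(\Du(u))$. Moreover, $y_n-z_n\in\K$.
Using in turn \eqref{Space}, the inequality $\xi\le\xi_n$ and \eqref{BOP}, we find
\[
0=\langle\xi,z_n\rangle\le\langle\xi_n,z_n\rangle\le0 .
\]
As $z_n$ vanishes q.e.\ on $A_\psi(u_n)$, it satisfies \eqref{Space} at $u_n$.
Hence $\langle L\eta_n-f'(u_n)h,z_n\rangle=0$, and in the limit
$\langle L\eta-f'(u)h,z\rangle=0$. By Lemma~\ref{Lem:Space}, this extends to all
$z\in H_0^1(\Du(u))$.

\emph{Step 3: Strong convergence.}
Testing the equations for $\eta_n$ and $\eta$ with their solutions, we obtain
\begin{align*}
\alpha\|\eta_n-\eta\|^2
&\le\langle f'(u_n)h,\eta_n\rangle-\langle L\eta_n,\eta\rangle
-\langle L\eta,\eta_n-\eta\rangle\\
&\to\langle f'(u)h-L\eta,\eta\rangle=0 .\qedhere
\end{align*}
\end{proof}

\section{Two Elements of the Bouligand Generalized Differential}\label{Sec:Main}

Assumption~\ref{Ass} has not been used so far. It provides points of
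differentiability below $u$. The idea of applying Rademacher's theorem in $V$ is
that of \cite[Prop.~5.5]{RU19}.

\begin{lemma}\label{Lem:Points}
Let Assumption~\ref{Ass} hold and let $u\in U$. Then there are points $u_n\to u$
with $f(u_n)\le f(u)$ at which $S_f$ is G\^ateaux differentiable.
\end{lemma}

\begin{proof}
Let $e$ be an interior point of $\mathcal P$. Since $U$ is separable, there is a
closed separable subspace $V_0\subseteq V$ with $e\in V_0$ and $\iota(V_0)$ dense
in $U$. Apply Theorem~\ref{Thm:Rademacher} to $G(v):=S_f(u-\iota v)$ on $V_0$. As
$e/n$ is interior to $\mathcal P$, the map $G$ is G\^ateaux differentiable at some
$v_n\in V_0\cap\mathcal P$ with $\|v_n-e/n\|_V<1/n$. The points
$u_n:=u-\iota v_n$ converge to $u$ and satisfy $f(u_n)\le f(u)$.

Fix $n$, and let $\ell$ be a Lipschitz constant of $S_f$ near $u_n$. Then
$\|G'(v_n)v\|\le\ell\|\iota v\|_U$ for $v\in V_0$. So there is
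$B\in\mathcal L(U,\Ho)$ of norm at most $\ell$ with $B\iota v=-G'(v_n)v$ on $V_0$.
For $h\in U$ and $v\in V_0$, comparison with the direction $\iota v$ gives
\[
\limsup_{t\to0}\Big\|\frac{S_f(u_n+th)-S_f(u_n)}{t}-Bh\Big\|
\le2\ell\,\|h-\iota v\|_U .
\]
Since $\iota(V_0)$ is dense, $B$ is the G\^ateaux derivative of $S_f$ at $u_n$.
\end{proof}

We arrive at the theorem of Rauls and Ulbrich, for arbitrary obstacles
$\psi,\varphi\in H^1(\Omega)$ with $\K\neq\emptyset$.

\begin{theorem}\label{Thm:Main}
Let Assumption~\ref{Ass} hold and let $u\in U$. Then the solution operators
$\Xu(u)$ and $\Xd(u)$ of the Dirichlet problem \eqref{VE} on
\[
D=\Omega\setminus(A_\psi(u)\cup\Asu(u))
\qquad\text{and}\qquad
D=\Omega\setminus(A^\varphi(u)\cup\Asl(u))
\]
belong to $\partial S_f(u)$. Each of them is even a limit, in the strong operator
topology, of G\^ateaux derivatives $S_f'(u_n)$ with $u_n\to u$.
\end{theorem}

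\begin{proof}
Take $(u_n)$ from Lemma~\ref{Lem:Points}. By Lemmas~\ref{Lem:Gateaux} and
\ref{Lem:Convergence},
\[
S_f'(u_n)h=\Xu(u_n)h\to\Xu(u)h\qquad\text{for all }h\in U .
\]
For the second operator, consider \eqref{BOP} with lower obstacle $-\varphi$,
upper obstacle $-\psi$ and source term $\tilde f(v):=-f(-v)$, which again
satisfies Assumption~\ref{Ass}. Its solution operator is
$\tilde S(v)=-S_f(-v)$. Hence $\tilde S'(v)=S_f'(-v)$ whenever either side exists,
and $\tilde f'(-u)=f'(u)$. At the control $-u$, the residual is $-\xi(u)$, and the
lower and upper active and strictly active sets are interchanged. The first part,
applied to this problem at $-u$, is therefore the assertion for $\Xd(u)$.
\end{proof}

The two generalized derivatives differ in general.

\begin{example}
Let $\Omega\neq\emptyset$, $\psi=0$, $\varphi=1$ and $U=V=\mathbb R$, and let
$f(u)$ be the constant function with value $u$. At $u=0$, the solution and the
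residual vanish. Thus $A_\psi(0)=\Omega$, $A^\varphi(0)=\emptyset$, and
\eqref{Cone} holds with empty strictly active sets. Hence $\Du(0)=\emptyset$ and
$\Dd(0)=\Omega$, so that $\Xu(0)=0$, whereas $\Xd(0)=L^{-1}f'(0)\neq0$.
\end{example}

\end{document}
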